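\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Amb}{\mathbf{A}}
\newcommand{\Wig}{\mathbf{W}}
\newcommand{\Shift}{\boldsymbol{S}}
\newcommand{\Scat}{\boldsymbol{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}[1]{[\![#1]\!]}

\begin{document}
\title{Ellipsoidal Bounds for Weighted Norms of Ambiguity Functions and for Wigner Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jung bounded weighted $r$-norms of ambiguity functions by combining the inequalities of H\"older and Lieb. This article strengthens that bound by means of an auxiliary weight with ellipsoidal level sets. In every dimension, the new bound is the exact maximum if $r$ is an even integer and the weight is a nonincreasing function of a positive definite quadratic form. The same holds for all real $r\geq2$ if this function is completely monotone. Unless the function is constant, the only maximizers are Gaussians adapted to the form. The even case extends a recent theorem of Gr\"ochenig and Nicola from balls to all ellipsoids. The key step is to show that a Gaussian maximizes the integral of the Wigner distribution over any ellipsoid, which proves a conjecture stated by Lerner in a sharp form. This follows from a maximum principle for all-pass filters with real poles. Exact maxima are also given for all $r>0$ when the weight is Gaussian and, in dimension one, when it is the characteristic function of an ellipse whose area is below an explicit limit.
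\end{abstract}

\section{Introduction}
The cross ambiguity function and the cross Wigner distribution describe a pair of signals jointly in time and frequency. For $g,\gamma\in L^2(\R^d)$ and $x=(x_1,x_2)\in\R^{2d}$ they are
\begin{align*}
 \Amb_{g\gamma}(x)&=\langle g,\Shift_x\gamma\rangle
   =\int\overline{g}(t)\gamma(t-x_1)e^{i2\pi x_2\cdot t}dt,\\
 \Wig_{g\gamma}(x)&=\int g(x_1+\tfrac t2)\overline{\gamma}(x_1-\tfrac t2)e^{-i2\pi x_2\cdot t}dt,
\end{align*}
where $\Shift_x$ is the time-frequency shift. With $\gamma^-(t)=\gamma(-t)$ one has $|\Wig_{g\gamma}(x)|=2^d|\Amb_{g\gamma^-}(2x)|$, so norm bounds pass from one to the other. Both functions are continuous, and by Moyal's identity their $L^2$-norm is $\|g\|_2\|\gamma\|_2$. Throughout, $\|g\|_2=\|\gamma\|_2=1$, $\Wig_f=\Wig_{ff}$, and $p'$ is the exponent conjugate to $p$.

Given a weight $\Scat\geq0$ and $r>0$, the problem is to maximize
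\begin{equation}
 \big\||\Amb_{g\gamma}|^r\Scat\big\|_1=\int|\Amb_{g\gamma}(x)|^r\Scat(x)dx
 \label{eq:problem}
\end{equation}
over $g$ and $\gamma$. For $r=2$ this is the mean gain of a pulse and a receive filter in a wide-sense stationary uncorrelated scattering (WSSUS) channel. It is also the pure state fidelity of the $d$-mode bosonic channel that applies a random displacement with density $\Scat$. Jung \cite{jung} derived from Lieb's inequality \cite{lieb} that
\begin{equation}
 \big\||\Amb_{g\gamma}|^r\Scat\big\|_1\leq\Big(\frac{2}{rp}\Big)^{d/p}\|\Scat\|_{p'}
 \label{eq:jung}
\end{equation}
for $p\geq\max\{1,2/r\}$. He states this for $d=1$, and his proof applies to every $d$. The bound depends only on the distribution of the values of $\Scat$, and it is not attained for characteristic functions.

More is known for special windows and shapes. If one of the two functions is a fixed Gaussian, Nicola and Tilli \cite{nt} found the optimal bound for sets of given measure. Flandrin \cite{flandrin} ($d=1$) and Lieb and Ostrover \cite{lo} (all $d$) proved that a Gaussian maximizes the integral of $\Wig_g$ over a ball. From this, Gr\"ochenig and Nicola \cite{gn} deduced that Gaussians maximize the integral of $|\Amb_{gg}|^r$ over a centered ball for even $r$. They also showed that for $r=2$ the resulting bound fails for general sets of the same measure.

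For $d=1$ every ellipse is a symplectic image of a disc. For $d\geq2$ a generic ellipsoid $E$ is not a symplectic image of a ball, and these results do not cover it. Even the weaker inequality $\int_E\Wig_g\leq1$ is stated as an open problem by Lerner \cite[Conjecture 8.1.1]{lerner}.

This article proves the sharp Wigner bound for all ellipsoids (Thm.~\ref{thm:wigner}). The main theorem (Thm.~\ref{thm:main}) then gives a family of bounds on \eqref{eq:problem} for arbitrary weights, of which \eqref{eq:jung} is one member. For even $r$ it solves the maximization problem for every nonincreasing function of a positive definite quadratic form. For other $r$ it does so for smaller classes of weights, which are specified below.

\section{Main Results}
The main theorem is preceded by its ingredients: an inequality for all-pass filters, the bound for Wigner integrals, and two lemmas on ambiguity functions. Afterwards Gaussian weights and characteristic functions are treated in detail.

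Let $z_j\in\R^2$ be the pair formed by the $j$th components of $x_1$ and $x_2$, and let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. For every symplectic matrix $T$ there is a unitary (metaplectic) operator $\mu$ that conjugates $\Shift_x$ into a unimodular multiple of $\Shift_{Tx}$ \cite{folland}. It satisfies
\[
 |\Amb_{\mu g,\mu\gamma}(Tx)|=|\Amb_{g\gamma}(x)|,\quad
 \Wig_{\mu g,\mu\gamma}(Tx)=\Wig_{g\gamma}(x).
\]

\begin{definition}
Let $Q$ be a positive definite quadratic form on $\R^{2d}$. By Williamson's theorem \cite{williamson} there are a symplectic $T$ and numbers $0<a_1\leq\dots\leq a_d$ with
\begin{equation}
 Q(Tx)=\pi\sum_{j=1}^d a_j|z_j|^2. \label{eq:normal}
\end{equation}
The Gaussian \emph{adapted} to $Q$ is $\varphi_Q=\mu\varphi$, and $\Amb_Q=\Amb_{\varphi_Q\varphi_Q}$. A pair $g,\gamma$ is \emph{matched to $Q$} if both are unimodular multiples of $\Shift_y\varphi_Q$ for the same $y\in\R^{2d}$.
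\end{definition}

Up to a phase, $\varphi_Q$ is the ground state of the Weyl quantization of $Q$, so it does not depend on the choice of $T$. In all proofs $T$ may be taken to be the identity. Then
\[
 |\Amb_Q(x)|=e^{-\pi|x|^2/2},\qquad \Wig_{\varphi_Q}(x)=2^de^{-2\pi|x|^2}.
\]

\begin{definition}\label{def:adm}
Let $m\geq2$ be real and $c:(0,\infty)\to[0,\infty)$. The weight $w=c\circ Q$ is \emph{$m$-admissible} if $0<\int|\Amb_Q|^mw<\infty$ and one of the following holds:
\begin{itemize}
\item[(a)] $m$ is an even integer and $c$ is nonincreasing;
\item[(b)] $c$ is completely monotone, i.e.\ $c(u)=\int_{[0,\infty)}e^{-su}d\nu(s)$ for a positive measure $\nu$.
\end{itemize}
\end{definition}

Two known results will be used. The first consists of the two steps of Lieb's proof \cite{lieb}, which are instances of the sharp Hausdorff--Young and Young inequalities \cite{beckner,bl}.

\begin{theorem}[Beckner, Brascamp--Lieb, Lieb]\label{thm:lieb}
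For $2\leq m<\infty$ there are constants with $H_mY_m=(2/m)^{1/m}$ such that functions on $\R$ satisfy $\|\hat f\|_m\leq H_m\|f\|_{m'}$ and
\[
 \Big\|\,\|u(t)v(t-\xi)\|_{L^{m'}(dt)}\Big\|_{L^m(d\xi)}\leq Y_m\|u\|_2\|v\|_2 .
\]
\end{theorem}

\begin{theorem}[Gr\"ochenig--Nicola {\cite[Thm.~1.1]{gn}}]\label{thm:gn}
For a centered ball $B$ one has $\int_B|\Amb_{gg}|^2\leq\int_Be^{-\pi|x|^2}dx$. Equality holds if and only if $g$ is a unimodular multiple of some $\Shift_y\varphi$.
\end{theorem}

Only the equality statement of Thm.~\ref{thm:gn} is needed, in the form
\begin{equation}
 |\Amb_{g\gamma}|\leq|\Amb_Q|\text{ a.e.}\ \Longrightarrow\ g,\gamma\text{ are matched to }Q.
 \label{eq:unique}
\end{equation}
Indeed, Moyal's identity and continuity give $|\Amb_{g\gamma}|=|\Amb_Q|$ everywhere. At $x=0$ this makes $\gamma$ a multiple of $g$, and Thm.~\ref{thm:gn} applies.

The new ingredient is the following lemma. It says that the step response of a stable all-pass filter with real poles stays between $-1$ and $1$.

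\begin{lemma}\label{lem:allpass}
For $n\geq0$ and $b\in(0,\infty)^n$ let $\sigma_b$ be the real exponential polynomial with Laplace transform $B_b(s)/s$, where
\[
 B_b(s)=\prod_{j=1}^n\frac{1-b_js}{1+b_js}.
\]
Then $|\sigma_b(t)|\leq1$ for all $t>0$.
\end{lemma}

\begin{IEEEproof}
Fix $t>0$ and use induction on $n$. For $n=0$ the function is identically $1$. Let $n\geq1$ and put $\Phi(s)=e^{st}B_b(s)$. For a rational function $R$, let $\Res{R}$ be the sum of the residues of $R\Phi$ over the set $\{0,-1/b_1,\dots,-1/b_n\}$. Then $f(b):=\sigma_b(t)=\Res{1/s}$.

\emph{Boundary values.} Let $\Gamma$ consist of the arc $|s|=1$, $|\arg s|\leq3\pi/4$, and the two rays $\arg s=\pm3\pi/4$, $|s|\geq1$, oriented upwards. Closing $\Gamma$ to the left gives
\[
 f(b)=\frac1{2\pi i}\int_\Gamma e^{st}B_b(s)\frac{ds}{s}.
\]
On $\Gamma$ each factor of $B_b$ is uniformly bounded. It is continuous in $b_j\in[0,\infty]$, with the values $1$ at $b_j=0$ and $-1$ at $b_j=\infty$. By dominated convergence $f$ extends continuously to the compact cube $[0,\infty]^n$. Its boundary values have the form $\pm\sigma_{b'}(t)$ with a shorter vector $b'$, so they lie in $[-1,1]$. It remains to show $|f(b)|\leq1$ when $b$ is an interior maximum or minimum.

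\emph{Derivatives.} Put $R_j=(1-b_j^2s^2)^{-1}$. Then
\[
 \partial_{b_j}\Phi=-2sR_j\Phi,\qquad
 \partial_s\Phi=\Big(t-2\sum_jb_jR_j\Big)\Phi .
\]
Locally in $b$, the residue sums are integrals over fixed small circles and may be differentiated. Hence $\partial_{b_j}f=-2\Res{R_j}$, and the Hessian of $f$ is
\begin{equation}
 H_{ij}=4\Res{sR_iR_j}-4\delta_{ij}b_i\Res{s^2R_i^2}. \label{eq:hess}
\end{equation}
At an interior extremum, $\Res{R_j}=0$ for all $j$, and $H$ is semidefinite. Moreover, the derivative of $R\Phi$ has no residues, so for every rational $R$
\begin{equation}
 \Res{R'}+t\Res{R}=2\sum_jb_j\Res{RR_j}. \label{eq:ibp}
\end{equation}

\emph{The first row of $H$ vanishes.} Let $J=\{j:b_j=b_1\}$, let $\ell$ be the number of its elements, and put $\tau=\Res{s^2R_1^2}$. For $j\notin J$,
\[
 R_1R_j=\frac{b_1^2R_1-b_j^2R_j}{b_1^2-b_j^2},
\]
so $\Res{R_1R_j}=0$. For $j\in J$ one has $R_1R_j=R_1+b_1^2s^2R_1^2$, so $\Res{R_1R_j}=b_1^2\tau$. Since $R_1'=2b_1^2sR_1^2$, equation \eqref{eq:ibp} with $R=R_1$ becomes
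\[
 \Res{sR_1^2}=\ell b_1\tau .
\]
By \eqref{eq:hess}, the principal submatrix of $H$ indexed by $J$ is therefore
\[
 4b_1\tau\,(\ell\,\mathbf 1\mathbf 1^{\mathsf T}-I),
\]
where $\mathbf 1\in\R^\ell$ is the vector of ones. For $\ell=1$ this is zero. For $\ell\geq2$ the matrix in parentheses has the eigenvalues $\ell^2-1>0$ and $-1$, so semidefiniteness forces $\tau=0$. In both cases $H_{11}=0$. As $H$ is semidefinite, $H_{1j}=0$ for all $j$.

\emph{The first factor can be removed.} By \eqref{eq:hess}, equation \eqref{eq:ibp} with $R=sR_1$ reads
\[
 \Res{R_1}+t\Res{sR_1}=\frac12\sum_jb_jH_{1j}.
\]
Thus $\Res{sR_1}=0$. Let $b'=(b_2,\dots,b_n)$. From
\[
 \frac{B_{b'}(s)}{s}=\Big(\frac1s+2b_1(1+b_1s)R_1\Big)B_b(s)
\]
it follows that
\[
 \sigma_{b'}(t)=f(b)+2b_1\Res{R_1}+2b_1^2\Res{sR_1}=f(b).
\]
The induction hypothesis gives $|f(b)|\leq1$.
\end{IEEEproof}

Two special cases of $\sigma_b\leq1$ are classical. For equal $b_j$ it is Feldheim's inequality $\sum_{k<n}(-1)^kL_k\geq0$ for the Laguerre polynomials on $[0,\infty)$, which underlies the result for discs; see \cite{lerner}. For $1/b_j=j+(\beta-1)/2$ with $\beta>-1$ it is the Askey--Gasper inequality $\sum_{k<n}P_k^{(\beta,0)}\geq0$ on $[-1,1]$ \cite{ag}. General ellipsoids require arbitrary $b_j$.

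\begin{theorem}\label{thm:wigner}
Let $d\geq1$, $t>0$ and $E=\{Q\leq t\}$. Then
\begin{equation}
 \Big|\int_E\Wig_{g\gamma}(x)dx\Big|\leq\int_E\Wig_{\varphi_Q}(x)dx<1.
 \label{eq:wigner}
\end{equation}
The first inequality is an equality if and only if $g$ and $\gamma$ are multiples of $\varphi_Q$.
\end{theorem}

\begin{IEEEproof}
As in \cite{flandrin,lo}, the integral is diagonalized by the Hermite basis $h_\alpha$, $\alpha\in\mathbb N_0^d$, where $h_0=\varphi$. A rotation of $z_j$ by an angle $\theta$ multiplies $\Wig_{h_\alpha h_\beta}$ by $e^{\pm i(\alpha_j-\beta_j)\theta}$, and
\begin{equation}
 \Wig_{h_\alpha}(x)=\prod_{j=1}^d2\,l_{\alpha_j}(2\pi|z_j|^2) \label{eq:laguerre}
\end{equation}
with $l_n(u)=(-1)^nL_n(2u)e^{-u}$ \cite[Sect.~1.9]{folland}. Hence, if $w$ is bounded, has compact support and depends only on $|z_1|,\dots,|z_d|$, then
\begin{equation}
 \int w\,\Wig_{g\gamma}=\sum_\alpha\langle h_\alpha,g\rangle\langle\gamma,h_\alpha\rangle\int w\,\Wig_{h_\alpha}.
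 \label{eq:diag}
\end{equation}
The expansion converges because the left side is a bounded sesquilinear form, by Moyal's identity.

Put $\lambda_\alpha(t)=\int_{Q\leq t}\Wig_{h_\alpha}$. The Laplace transform of $l_n$ is $(1-s)^n/(1+s)^{n+1}$. Therefore, for $s>0$,
\begin{align*}
 \int_0^\infty e^{-st}\lambda_\alpha(t)dt&=\frac1s\int e^{-sQ}\Wig_{h_\alpha}\\
 &=\frac{B_b(s)}{s}\prod_{j=1}^d\frac1{1+a_js/2},
\end{align*}
where $b$ lists each number $a_j/2$ exactly $\alpha_j$ times. The last product is the Laplace transform of a convolution $K$ of exponential densities. This $K$ is a probability density that is positive on $(0,\infty)$. By uniqueness of the Laplace transform and continuity,
\[
 \lambda_\alpha(t)=\int_0^tK(t-u)\sigma_b(u)du,\quad
 \lambda_0(t)=\int_0^tK(u)du<1.
\]
For $\alpha\neq0$ the function $\sigma_b$ is real analytic and not constant. Lemma~\ref{lem:allpass} then gives $|\sigma_b|<1$ almost everywhere, so $|\lambda_\alpha(t)|<\lambda_0(t)$. The claim and its equality case follow from \eqref{eq:diag} and the Cauchy--Schwarz inequality.
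\end{IEEEproof}

A common shift of $g$ and $\gamma$ translates $\Wig_{g\gamma}$, so the bound holds for ellipsoids with any center. In particular the Weyl quantization of the characteristic function of any ellipsoid has norm less than $1$. This proves \cite[Conjecture 8.1.1]{lerner}.

The passage from Wigner distributions to even powers of ambiguity functions is the beam splitter argument of \cite{gn}, given here for two different functions.

\begin{lemma}\label{lem:reduce}
(i) Let $\Psi_v(u)=g(\frac{v+u}{\sqrt2})\gamma(\frac{v-u}{\sqrt2})$ for $u,v\in\R^d$. Then $\int\|\Psi_v\|_2^2dv=1$ and
\begin{equation}
 2^d|\Amb_{g\gamma}(\sqrt2x)|^2=\int\Wig_{\Psi_v}(x)dv. \label{eq:split}
\end{equation}
(ii) For every integer $k\geq1$ there are unit vectors $g_n,\gamma_n$ and numbers $p_n>0$ with $\sum_np_n\leq1$ such that, for all $x$,
\begin{equation}
 |\Amb_{g\gamma}(x)|^{2k}\leq\sum_np_n|\Amb_{g_n\gamma_n}(\sqrt kx)|^2. \label{eq:power}
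\end{equation}
\end{lemma}

\begin{IEEEproof}
(i) The first identity follows from an orthogonal change of variables. The right side of \eqref{eq:split} is an absolutely convergent integral over $(t,v)$. Substitute $\xi=(v+x_1+t/2)/\sqrt2$ and $\eta=(v+x_1-t/2)/\sqrt2$, so that $dt\,dv=2^dd\xi\,d\eta$. The integrand becomes $F(\eta)\overline{F(\xi)}$ with
\[
 F(\eta)=\overline g(\eta)\gamma(\eta-\sqrt2x_1)e^{i2\pi\sqrt2x_2\cdot\eta},
\]
and $\int F=\Amb_{g\gamma}(\sqrt2x)$.

(ii) One has $\Amb_{g\gamma}(x)^k=\langle g^{\otimes k},\Shift_x^{\otimes k}\gamma^{\otimes k}\rangle$. Apply to $(\R^d)^k$ an orthogonal $k\times k$ matrix with first row $k^{-1/2}(1,\dots,1)$. In the new variables $\Shift_x^{\otimes k}$ is $\Shift_{\sqrt kx}\otimes I$. Write the two transformed vectors as $\sum_nG_n\otimes e_n$ and $\sum_nG_n'\otimes e_n$ with an orthonormal basis $(e_n)$. Put $p_n=\|G_n\|_2\|G_n'\|_2$, omit the terms with $p_n=0$, and normalize $G_n,G_n'$ to $g_n,\gamma_n$. Then $\sum_np_n\leq1$ and
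\[
 \Amb_{g\gamma}(x)^k=\sum_np_n\Amb_{g_n\gamma_n}(\sqrt kx).
\]
The Cauchy--Schwarz inequality gives \eqref{eq:power}.
\end{IEEEproof}

Real exponents are reached by using Jung's H\"older step with a separate exponent in each plane $z_j$. The planes are combined by Minkowski's inequality, in the manner of \cite{beckner}. For $r,a>0$ put
\[
 \kappa(r,a)=\begin{cases}
  \dfrac{2}{r+2a} & r+2a\geq2,\\[2ex]
  \Big(\dfrac{2-r}{2a}\Big)^{1-r/2} & r+2a<2.
 \end{cases}
\]

\begin{lemma}\label{lem:gauss}
For every $r>0$,
\begin{equation}
 \int|\Amb_{g\gamma}|^re^{-Q}\leq\prod_{j=1}^d\kappa(r,a_j). \label{eq:gauss}
\end{equation}
If $r+2a_1\geq2$, the right side equals $\int|\Amb_Q|^re^{-Q}$, and equality holds only for pairs matched to $Q$.
\end{lemma}

\begin{IEEEproof}
Let $m_j=\max\{r+2a_j,2\}$, so that $2\leq m_1\leq\dots\leq m_d$ and $m_j>r$. Let $N$ be the mixed norm that takes the $L^{m_1}$-norm in $z_1$ first, then the $L^{m_2}$-norm in $z_2$, and so on. The first claim is
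\begin{equation}
 N(\Amb_{g\gamma})\leq\prod_{j=1}^d(2/m_j)^{1/m_j}. \label{eq:mixed}
\end{equation}
Write $z_1=(\xi,\omega)$ and $z'=(z_2,\dots,z_d)$, and let $N'$ be the mixed norm in $z'$. For $t\in\R$ let $F(t,\xi,z')$ be the ambiguity function of the slices $g(t,\cdot)$ and $\gamma(t-\xi,\cdot)$. If $d=1$, then $F=\overline g(t)\gamma(t-\xi)$ and $N'$ is the modulus. Since $\Amb_{g\gamma}=\int e^{i2\pi\omega t}F\,dt$, Thm.~\ref{thm:lieb} gives
\begin{align*}
 N(\Amb_{g\gamma})&\leq H_{m_1}N'\Big(\big\|\|F\|_{L^{m_1'}(dt)}\big\|_{L^{m_1}(d\xi)}\Big)\\
 &\leq H_{m_1}\big\|\|N'(F)\|_{L^{m_1'}(dt)}\big\|_{L^{m_1}(d\xi)}.
\end{align*}
The second line is Minkowski's inequality, which applies because $m_j\geq m_1\geq m_1'$. By induction on $d$,
\[
 N'(F)\leq\|g(t,\cdot)\|_2\|\gamma(t-\xi,\cdot)\|_2\prod_{j\geq2}(2/m_j)^{1/m_j}.
\]
The second inequality of Thm.~\ref{thm:lieb} now yields \eqref{eq:mixed}.

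For $f\geq0$ on $\R^2$ and $m>r$, H\"older's inequality gives
\begin{equation}
 \int f^re^{-\pi a|z|^2}dz\leq\|f\|_m^r\Big(\frac{m-r}{am}\Big)^{1-r/m}. \label{eq:hoelder}
\end{equation}
If the right side is finite, equality requires $f$ to be a multiple of $e^{-\pi a|z|^2/(m-r)}$. Apply \eqref{eq:hoelder} successively in $z_1,\dots,z_d$ with $(a,m)=(a_j,m_j)$, and then use \eqref{eq:mixed}. The $j$th plane contributes
\[
 \Big(\frac2{m_j}\Big)^{r/m_j}\Big(\frac{m_j-r}{a_jm_j}\Big)^{1-r/m_j}=\kappa(r,a_j).
\]

If $r+2a_1\geq2$, then $m_j-r=2a_j$ for all $j$, and direct integration gives $\int|\Amb_Q|^re^{-Q}=\prod_j2/m_j$. Equality in all $d$ uses of \eqref{eq:hoelder} makes $|\Amb_{g\gamma}|$ a multiple of $\prod_je^{-\pi|z_j|^2/2}$. The multiple is $1$ by Moyal's identity, and \eqref{eq:unique} applies.
\end{IEEEproof}

The main theorem can now be stated. In it, $\Scat w^{-1/p}$ is set to zero where $w=0$.

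\begin{theorem}\label{thm:main}
Let $d\geq1$, $r>0$ and $\max\{1,2/r\}\leq p<\infty$. Let $w=c\circ Q$ be $rp$-admissible, and let $\Scat\geq0$ be any measurable weight that vanishes where $w$ does. Then
\begin{equation}
 \big\||\Amb_{g\gamma}|^r\Scat\big\|_1\leq
 \Big(\int|\Amb_Q|^{rp}w\Big)^{1/p}\big\|\Scat w^{-1/p}\big\|_{p'}.
 \label{eq:main}
\end{equation}
Equality holds if $\Scat$ is a multiple of $w|\Amb_Q|^{r(p-1)}$ and $g,\gamma$ are matched to $Q$. If $c$ is not constant and the right side is finite and nonzero, equality can hold only for pairs matched to $Q$.
\end{theorem}

\begin{IEEEproof}
Put $m=rp$. H\"older's inequality, applied to $|\Amb_{g\gamma}|^rw^{1/p}$ and $\Scat w^{-1/p}$, reduces \eqref{eq:main} to
\begin{equation}
 \int|\Amb_{g\gamma}|^mw\leq\int|\Amb_Q|^mw. \label{eq:core}
\end{equation}
The sufficient condition for equality follows by substitution, since matched pairs satisfy $|\Amb_{g\gamma}|=|\Amb_Q|$. It remains to prove \eqref{eq:core} and to show that, for nonconstant $c$, equality in it requires a matched pair.

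First let $w=\chi_E$ with $E=\{Q\leq t\}$, and let $m=2$. By \eqref{eq:split} and Thm.~\ref{thm:wigner},
\[
 \int_E|\Amb_{g\gamma}|^2=\int\Big(\int_{E/\sqrt2}\Wig_{\Psi_v}\Big)dv
 \leq\int_{E/\sqrt2}\Wig_\varphi,
\]
and the last integral equals $\int_E|\Amb_Q|^2$. Fubini's theorem applies because $|\Wig_{\Psi_v}|\leq2^d\|\Psi_v\|_2^2$. In case of equality, $\Psi_v$ is a multiple of $\varphi$ for almost every $v$, and \eqref{eq:split} gives $|\Amb_{g\gamma}|=|\Amb_Q|$.

Next let $w=\chi_E$ and $m=2k$. By \eqref{eq:power} and the case just proved,
\begin{align*}
 \int_E|\Amb_{g\gamma}|^{2k}&\leq k^{-d}\sum_np_n\int_{\sqrt kE}|\Amb_{g_n\gamma_n}|^2\\
 &\leq k^{-d}\int_{\sqrt kE}|\Amb_Q|^2=\int_E|\Amb_Q|^{2k}.
\end{align*}
Equality forces $|\Amb_{g_n\gamma_n}|=|\Amb_Q|$ for every $n$. Then \eqref{eq:power} gives $|\Amb_{g\gamma}|\leq|\Amb_Q|$, and the pair is matched by \eqref{eq:unique}. Letting $t\to\infty$ proves \eqref{eq:core} for $w=1$ as well.

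In case (a) of Definition~\ref{def:adm} write $w=\int_0^\infty\chi_{\{w>y\}}dy$. Up to a null set, each level set is empty, the whole space, or an ellipsoid $\{Q\leq t\}$. Integration over $y$ gives \eqref{eq:core}. If $c$ is not constant, ellipsoids occur for a whole interval of values of $y$. Equality in \eqref{eq:core} then implies equality for one of them, so the pair is matched.

In case (b), Lemma~\ref{lem:gauss} with exponent $m\geq2$ gives \eqref{eq:core} for each weight $e^{-sQ}$ with $s>0$. The case $s=0$ follows by monotone convergence. Integration against $\nu$ gives \eqref{eq:core} for $w$. If $c$ is not constant, then $\nu((0,\infty))>0$. Equality in \eqref{eq:core} then implies equality for some $s>0$, so the pair is again matched.
\end{IEEEproof}

The weight $w=1$ is admissible for every $rp\geq2$, and with it \eqref{eq:main} is exactly \eqref{eq:jung}. If $\Scat$ is supported in an ellipsoid $E=\{Q\leq t\}$ and $rp$ is even, then $w=\chi_E$ gives \eqref{eq:jung} with a strictly smaller constant. Finally, the choice $p=1$ and $w=\Scat$ yields
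\begin{equation}
 \max_{g,\gamma}\big\||\Amb_{g\gamma}|^r\Scat\big\|_1=\int|\Amb_Q|^r\Scat
 \label{eq:exact}
\end{equation}
for every $r$-admissible $\Scat$. For $r=2$ this determines the maximal fidelity of every multimode displacement channel whose noise density is a nonincreasing function of a positive definite quadratic form. The only optimal states are the displaced squeezed vacua $\Shift_y\varphi_Q$.

The first special case is that of Gaussian weights, where no restriction on $r$ is needed.

\begin{corollary}\label{cor:gauss}
For all $d\geq1$, $r>0$ and positive definite $Q$,
\[
 \max_{g,\gamma}\big\||\Amb_{g\gamma}|^re^{-Q}\big\|_1=\prod_{j=1}^d\kappa(r,a_j).
\]
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:gauss} and by taking tensor products, it suffices to attain $\kappa(r,a)$ for $d=1$. Let $g$ and $\gamma$ be the normalized multiples of $e^{-\pi\lambda t^2}$ and $e^{-\pi t^2/\lambda}$. Then $|\Amb_{g\gamma}(z)|^2=\beta e^{-\pi\beta|z|^2}$, where $\beta=2/(\lambda+\lambda^{-1})$ ranges over $(0,1]$. Hence
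\[
 \int|\Amb_{g\gamma}|^re^{-\pi a|z|^2}dz=\frac{2\beta^{r/2}}{r\beta+2a}.
\]
Take $\beta=1$ if $r+2a\geq2$, and $\beta=2a/(2-r)$ otherwise.
\end{IEEEproof}

For $d=1$ both branches of $\kappa$ occur as upper bounds in \cite{jung}, where the first is shown to be attained. The second is thus attained as well, by Gaussians of different widths.

The second special case concerns constant scattering power on a region of phase space.

\begin{corollary}\label{cor:sets}
Let $E=\{Q\leq1\}$.

(i) Let $d\geq1$, let $r$ be a positive even integer, and let $\xi_1,\dots,\xi_d$ be independent exponential random variables of mean $1$. Then
\begin{equation}
 \max_{g,\gamma}\int_E|\Amb_{g\gamma}|^r=\Big(\frac2r\Big)^d\Pr\Big\{\sum_ja_j\xi_j\leq\frac r2\Big\},
 \label{eq:ellipsoid}
\end{equation}
and the maximizers are exactly the pairs matched to $Q$.

(ii) Let $d=1$, let $r>0$ be real, and put $k=\lceil r/2\rceil$. If the area $|E|$ satisfies $1-e^{-r|E|/2}\leq r/(2k)$, then
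\begin{equation}
 \max_{g,\gamma}\int_E|\Amb_{g\gamma}|^r=\frac2r\big(1-e^{-r|E|/2}\big).
 \label{eq:ellipse}
\end{equation}
\end{corollary}

\begin{IEEEproof}
(i) Use Thm.~\ref{thm:main} with $p=1$ and $w=\Scat=\chi_E$, and substitute $\xi_j=\pi r|z_j|^2/2$.

(ii) Here $E=\{\pi|x|^2\leq|E|\}$, and the right side of \eqref{eq:ellipse} is $\int_E|\Amb_Q|^r$. Put $\varrho=r/(2k)$, $M=k|E|$ and $c(u)=e^{(1-\varrho)u}\chi_{[0,M]}(u)$. The hypothesis says that $1-e^{-\varrho M}\leq\varrho$, and therefore
\[
 \tilde c(u):=\int_u^\infty c(v)e^{u-v}dv=c(u)\frac{1-e^{-\varrho(M-u)}}{\varrho}\leq c(u).
\]
Let $b$ consist of $n$ ones. Comparing Laplace transforms shows that $l_n(u)=\sigma_b(u)-\int_0^ue^{v-u}\sigma_b(v)dv$. By Lemma~\ref{lem:allpass},
\[
 \int_0^\infty c\,l_n=\int_0^\infty(c-\tilde c)\sigma_b\leq\int_0^\infty(c-\tilde c)=\int_0^\infty c\,l_0 .
\]
By \eqref{eq:split}, \eqref{eq:diag} and \eqref{eq:laguerre}, the integral $\int|\Amb_{g\gamma}|^2c(\pi|x|^2)dx$ is a convex combination of the numbers $\int c\,l_n$. For every pair $g,\gamma$ it is thus at most $\int|\Amb_Q|^2c(\pi|x|^2)dx$. Since $c(k\pi|x|^2)=\chi_E|\Amb_Q|^{r-2k}$, inequality \eqref{eq:power} gives
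\[
 \int_E|\Amb_{g\gamma}/\Amb_Q|^{2k}|\Amb_Q|^r\leq\int_E|\Amb_Q|^r .
\]
As $r\leq2k$, H\"older's inequality for the measure $\chi_E|\Amb_Q|^rdx$ allows the exponent $2k$ to be replaced by $r$. This is the upper bound in \eqref{eq:ellipse}, and matched pairs attain it.
\end{IEEEproof}

For $r\leq2$ the condition in (ii) holds whenever $|E|\leq1$, so it covers all underspread channels with elliptical support. For $r<2$ some restriction on the area is necessary. Indeed, the Gaussians in the proof of Corollary~\ref{cor:gauss} give the value $\frac2r\beta^{r/2-1}(1-e^{-r\beta|E|/2})$, which exceeds the right side of \eqref{eq:ellipse} for fixed $\beta<1$ and large $|E|$.

\emph{Example:} Let $d=2$ and $r=2$. Suppose that $E$ meets the two planes of \eqref{eq:normal} in areas $s_j=1/a_j$ with $s_1\neq s_2$. Then \eqref{eq:ellipsoid} reads
\[
 \max_{g,\gamma}\int_E|\Amb_{g\gamma}|^2=1-\frac{s_1e^{-s_2}-s_2e^{-s_1}}{s_1-s_2}.
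\]
The bound \eqref{eq:jung} depends only on the volume $s_1s_2/2$. At fixed volume the exact maximum tends to zero as $s_2\to0$, so the gain over \eqref{eq:jung} can be arbitrarily large.

\section{Conclusions}
The bound \eqref{eq:jung} has been extended to a family of bounds that take the symplectic shape of the weight into account. They give the exact maximum for nonincreasing ellipsoidal weights when $r$ is even, and for completely monotone ones when $r\geq2$. For nonconstant weights of these kinds they also identify all optimal waveforms. The even case rests on the sharp bound for Wigner integrals over arbitrary ellipsoids. For real $r>2$ that are not even integers, it is not proved here that \eqref{eq:exact} holds for every nonincreasing ellipsoidal weight. Corollary~\ref{cor:sets}(ii) settles this only for planar ellipses of limited area.

\begin{thebibliography}{99}
\bibitem{jung} P.~Jung, ``Weighted norms of ambiguity functions and Wigner distributions,'' arXiv:cs/0601017, 2006.
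\bibitem{lieb} E.~H.~Lieb, ``Integral bounds for radar ambiguity functions and Wigner distributions,'' \emph{J. Math. Phys.}, vol.~31, pp.~594--599, 1990.
\bibitem{nt} F.~Nicola and P.~Tilli, ``The Faber--Krahn inequality for the short-time Fourier transform,'' \emph{Invent. Math.}, vol.~230, pp.~1--30, 2022.
\bibitem{flandrin} P.~Flandrin, ``Maximum signal energy concentration in a time-frequency domain,'' in \emph{Proc. IEEE ICASSP}, 1988, pp.~2176--2179.
\bibitem{lo} E.~H.~Lieb and Y.~Ostrover, ``Localization of multidimensional Wigner distributions,'' \emph{J. Math. Phys.}, vol.~51, 102101, 2010.
\bibitem{gn} K.~Gr\"ochenig and F.~Nicola, ``On the concentration of the ambiguity function on centered balls,'' arXiv:2611.31326, 2026.
\bibitem{lerner} N.~Lerner, \emph{Integrating the Wigner Distribution on Subsets of the Phase Space, a Survey}, Memoirs of the European Mathematical Society. EMS Press, 2024.
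\bibitem{folland} G.~B.~Folland, \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.
\bibitem{williamson} J.~Williamson, ``On the algebraic problem concerning the normal forms of linear dynamical systems,'' \emph{Amer. J. Math.}, vol.~58, pp.~141--163, 1936.
\bibitem{beckner} W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, pp.~159--182, 1975.
\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb, ``Best constants in Young's inequality, its converse, and its generalization to more than three functions,'' \emph{Adv. Math.}, vol.~20, pp.~151--173, 1976.
\bibitem{ag} R.~Askey and G.~Gasper, ``Positive Jacobi polynomial sums, II,'' \emph{Amer. J. Math.}, vol.~98, pp.~709--737, 1976.
\end{thebibliography}
\end{document}
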